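# Storage Level Identification and Control in Circulating District Heating Grids Using a Single Thermometer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control (MPC) of district heating grids with terminal ingredients presumes that the hot water mass, or level, of each stratified storage is measured. We ask whether thermometers can replace this measurement. We consider the Euler-discretized model with some heat loss, under a Courant condition, at an interior set point with positive flow in every pipe. There, even exact knowledge of all temperatures does not permit asymptotic stabilization. Nevertheless, one thermometer at an arbitrary position determines all $r$ levels. Its exact readings in $4r+1$ heat pulse tests, separated by known level shifts, suffice even if the topology and parameters are unknown, given a bound on the grid size. For a known grid, one test leaves at most $2^r r!$ candidates, and this bound is sharp. For a known grid with sensor noise bounded by $\varepsilon$ and process disturbances bounded by $\delta\in(0,\varepsilon]$, we also determine the smallest asymptotic deviation of state and input that any output feedback can guarantee. As $\varepsilon\to0$, its order is either $\varepsilon^{1/2}$ or $\varepsilon^{1/3}$. The first case holds whenever every storage layer loses heat, and for almost all levels otherwise. The second occurs for two equally filled insulated tanks in series.

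## I. Introduction

Thermal energy storages (TESs) allow a district heating grid (DHG) to deliver heat long after it was produced. In control-oriented models, a TES is a full tank in which a hot layer lies on a cold one. The mass of the hot layer, which we call the *level*, indicates the heat in reserve and is one of the main controlled variables.

We group earlier work into control of DHGs, output feedback at unobservable set points, and identifiability of flow networks.

The DHG controllers in [3], [4] feed back the stored volume. Rose, Gernandt, Machado and Schiffer [1] extend the model of [2] by heat losses and freely placed TESs, and they stabilize its steady states by MPC with terminal ingredients [5]. One of their conditions is that the state is measured perfectly. This condition is delicate, because the levels enter their energy balance only as heat capacities. A grid at rest shows the same temperatures whether its tanks are nearly charged or nearly discharged. We therefore ask whether the levels can be found and held from temperature readings, and how accurately.

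For general nonlinear systems, Coron [6] shows that time-varying feedback can overcome a lack of observability. Shim and Teel [7] obtain practical stability by alternating probing and control, an idea that we use as well. Later developments include [8], [9]. These works assume an observability property or verify it for other systems. To our knowledge, they do not determine the best accuracy under noise.

Identifiability results for compartment models usually concern a known graph and generic parameters [10]. The number of parameter vectors that fit the data is known for special graphs, and equals $(n-1)!$ for a cycle with $n$ compartments [11]. Friedland [12] shows that if an $n\times n$ matrix has no vanishing principal minor, then at most $n!$ diagonal scalings give it a prescribed spectrum. However, one thermometer need not see the whole spectrum, and the two layer masses of a TES are coupled.

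This paper makes three contributions. They hold for the model of [1] under Assumption II.1, for every topology and every thermometer position.

First, we show that exact readings of $4r+1$ heat pulse tests at known level shifts determine the levels and capacities of all $r$ TESs. No thermal model is needed, only a bound on the grid size. For a known grid, one test leaves at most $2^r r!$ level vectors.

Second, if every TES layer loses heat, we show that the linearized response to the mass flows determines the levels of a known grid, with no exceptional parameter values.

Third, for a known grid with sensor noise $\varepsilon$ and process disturbances $0<\delta\le\varepsilon$, we prove matching upper and lower bounds on the accuracy of output feedback. The exponent of $\varepsilon$ is $1/2$ or $1/3$, and a rank condition decides which.

Section II recalls the model. Section III treats identification and Section IV control. Section V gives examples that attain the bounds, and Section VI concludes.

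### Notation

We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_j$ for a canonical unit vector and $\|\cdot\|$ for the Euclidean norm. Inequalities between vectors or matrices hold entrywise. The derivative of $F$ with respect to the levels in direction $\xi$ is $DF\,\xi$. A superscript $+$ denotes the next time step.

A Z-matrix is a real square matrix with nonpositive off-diagonal entries. For an irreducible Z-matrix $X$ of size at least two, let $\tau(X)$ be its smallest real eigenvalue. We use the following facts from Perron–Frobenius theory [13, Chs. 2 and 6].

- $\tau(X)$ is continuous in $X$, is smaller than every diagonal entry, and is the only eigenvalue with a positive eigenvector.
- If $X\mathbf 1\ge0$ and $X\mathbf 1\neq0$, then $\tau(X)>0$ and $X^{-1}>0$.
- If $\tau(X)=0$, then all entries of the adjugate of $X$ and all proper principal minors are positive.

## II. Thermo-hydraulic model

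Following [1], a DHG is a weakly connected directed graph $\mathcal G=(\mathcal V,\mathcal E)$ without self-loops. Its incidence matrix $B$ has the entry $+1$ at the head and $-1$ at the tail of each edge. Edges are pipes, producers or consumers, and there is at least one producer. There are $r\ge1$ TESs, each consisting of its own hot vertex $\mathrm h_i$ and cold vertex $\mathrm c_i$. The remaining vertices are pipe intersections. We call the $n=|\mathcal V|+|\mathcal E|$ vertices and edges *cells*.

### Balance of mass

The layers of TES $i$ have the masses $m_i$ and $m_{\mathrm{tes},i}-m_i$. All other cells have fixed positive masses. The edge flows therefore lie in the space

$$\mathcal Q=\{q:\ (Bq)_v=0\text{ at intersections } v,\ \ (Bq)_{\mathrm h_i}+(Bq)_{\mathrm c_i}=0\text{ for all }i\},$$

which [1] parametrizes by fundamental mass flows. The levels $m\in\mathbb R^r$ obey $\dot m=B_{\mathrm h}q$, where $B_{\mathrm h}$ consists of the rows $\mathrm h_1,\dots,\mathrm h_r$ of $B$.

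### Balance of energy

The diagonal matrix of cell masses is $M(m)=M_0+J(m)$. Here $M_0$ is constant, and $J(m)$ has the diagonal entries $m_i$ at $\mathrm h_i$, $-m_i$ at $\mathrm c_i$ and zero elsewhere. With the specific heat normalized to one, the cell temperatures obey

$$M(m)\dot T=-L(q)T-\operatorname{diag}(\kappa)(T-T_{\mathrm a}\mathbf 1)+P_{\mathrm{pr}}-P_{\mathrm d},\tag{1}$$

$$(L(q)T)_e=q_e(T_e-T_{\mathrm{tail}(e)}),\qquad (L(q)T)_v=\sum_{\mathrm{head}(e)=v}q_e(T_v-T_e).$$

The heat flows $P_{\mathrm{pr}}$ and $P_{\mathrm d}$ are supported on the producers and consumers. The demand $P_{\mathrm d}$ and the ambient temperature $T_{\mathrm a}$ are constant.

### State space model

The state is $x=(m,T)$. The input $u=(q,P_{\mathrm{pr}})$, with $q\in\mathcal Q$, ranges over a linear space $\mathcal U$. Fix a steady state $\bar x=(\bar m,\bar T)$, $\bar u=(\bar q,\bar P_{\mathrm{pr}})$. Put $z=T-\bar T$, $\tilde u=(\tilde q,\tilde P_{\mathrm{pr}})=u-\bar u$ and

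$$A(q)=L(q)+\operatorname{diag}(\kappa),\qquad \bar A=A(\bar q),\qquad H\tilde u=\tilde P_{\mathrm{pr}}-L(\tilde q)\bar T,$$

$$\Lambda(m)=\Delta t\,M(m)^{-1},\qquad \Phi(m,q)=I-\Lambda(m)A(q).$$

The Euler model of [1], extended by disturbances $w=(w_m,w_T)$ and sensor noise $\eta$, reads

$$\begin{aligned}m^+&=m+\Delta t\,B_{\mathrm h}\tilde q+w_m,\\ z^+&=\Phi(m,q)z+\Lambda(m)H\tilde u+w_T,\\ y&=Cz+\eta.\end{aligned}\tag{2}$$

The matrix $C$ selects a nonempty set of cells, the thermometers. We fix one thermometer $o$ and one producer $p$. The levels are constrained to a compact box $\mathbb M\subset\prod_i(0,m_{\mathrm{tes},i})$. The inputs are constrained to a compact set $\mathbb U\subset\mathcal U$ on which $q\ge0$. The following is assumed throughout.

**Assumption II.1.** (i) $\kappa\ge0$ and $\kappa\ne0$. (ii) The grid circulates, i.e., $\bar q>0$. (iii) $\bar m$ is interior to $\mathbb M$, and $\bar u$ is interior to $\mathbb U$ in $\mathcal U$. (iv) The Courant condition $\Delta t\,A(q)_{jj}\le M(m)_{jj}$ holds for all cells $j$, all $m\in\mathbb M$ and all $u\in\mathbb U$.

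Item (i) covers the positive loss coefficients of [1] as well as insulated tanks.

**Lemma II.2.** The graph $\mathcal G$ is strongly connected, and $\bar A$ is an irreducible Z-matrix with $\bar A^{-1}>0$. There is a linear map $W:\mathbb R^r\to\mathcal Q$ with $B_{\mathrm h}W=I$. On $\mathbb M\times\mathbb U$ we have $\|\Phi(m,q)\|_\infty\le1$. Moreover, there are a norm $\|\cdot\|_*$ and $\gamma\in(0,1)$ such that

$$\|\Phi(m,q)\|_*\le\gamma\quad\text{for all } m\in\mathbb M\text{ and all } q\in\mathcal Q\text{ near }\bar q.\tag{3}$$

*Proof.* Since $B\bar q=0$ and $\bar q>0$, every edge lies on a directed cycle. Hence $\mathcal G$ is strongly connected and $\bar A$ is irreducible. From $\bar A\mathbf 1=\kappa$ we get $\bar A^{-1}>0$. Let $W\mathbf 1_i$ be the unit flow along a directed path from $\mathrm c_i$ to $\mathrm h_i$.

By the Courant condition, $\Phi(m,q)$ is nonnegative with row sums at most one. Put $\bar z=\bar A^{-1}\mathbf 1>0$. For $q$ near $\bar q$ and a suitable $\gamma<1$,

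$$\Phi(m,q)\bar z\le\bar z-\tfrac12\Lambda(m)\mathbf 1\le\gamma\bar z .$$

Thus (3) holds for $\|z\|_*=\max_j|z_j|/\bar z_j$. ∎

## III. Identification of the storage levels

In this section, $w=0$ and $\eta=0$. An *output feedback* is any sequence of maps $u(k)=\mu_k(y(0),\dots,y(k))\in\mathbb U$. It may be dynamic, time-varying and discontinuous. We begin with an instance of the familiar obstruction at unobservable targets, cf. [6], [8].

**Proposition III.1.** No output feedback renders $\bar x$ asymptotically stable, even if $C=I$.

*Proof.* Stability forces the closed loop started at $\bar x$ to stay there. Its inputs then satisfy $H\tilde u=0$ and $B_{\mathrm h}\tilde q=0$. By (2), these inputs keep every state $(m,\bar T)$ at rest, with the same output. So the closed loop started at $(m,\bar T)$ never moves. ∎

The grid must therefore be probed. The linearization of (2) at the steady state $(m,\bar T,\bar u)$ has the Markov parameters

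$$\Gamma_j(m)=C\,\Phi(m,\bar q)^{j-1}\Lambda(m)H,\qquad j\ge1 .$$

With $R(s,m)=(\bar A+sM(m))^{-1}$, summing the geometric series gives

$$G(s,m):=CR(s,m)H=\sum_{j\ge1}(1+s\Delta t)^{-j}\,\Gamma_j(m),\qquad s\ge0.\tag{4}$$

The entry from the heat input at $p$ to the thermometer $o$ is $g(s,m)=R(s,m)_{op}$. We denote its Markov parameters by $g_j(m)$.

**Definition III.2.** A level vector $m$ is *regular* if $\Theta=(\Gamma_1,\dots,\Gamma_{2n})$ has an injective derivative at $m$. Otherwise it is *singular*.

By the Cayley–Hamilton theorem, the output of an autonomous linear system of dimension $\nu$ vanishes identically once its first $\nu$ values vanish. The sequences $\Gamma_j(m)-\Gamma_j(m')$ and $D\Gamma_j(m)\xi$ are such outputs with $\nu=2n$. In particular,

$$D\Theta(m)\xi=0\iff D\Gamma_j(m)\xi=0\ \text{ for all } j\iff DG(s,m)\xi=0\ \text{ for all } s>0.\tag{5}$$

A *walk* is a sequence of cells that follows the flow, so that it steps from $\mathrm{tail}(e)$ to $e$ and from $e$ to $\mathrm{head}(e)$. For $s>0$, the matrix $\bar A+sM(m)$ is strictly diagonally dominant. The Neumann series about its diagonal gives

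$$R(s,m)_{oj}=\sum_{\omega}a_\omega\prod_{l}\big(\bar A_{ll}+sM(m)_{ll}\big)^{-\nu_l(\omega)}.\tag{6}$$

Here $\omega$ runs over the walks from $j$ to $o$, and $\nu_l(\omega)$ counts the visits to cell $l$. The weight $a_\omega>0$ is a product of steady state flows.

### Probing with mass flows

At a TES layer $v$, the steady state of (1) satisfies

$$\sum_{\mathrm{head}(e)=v}\bar q_e(\bar T_e-\bar T_v)=\kappa_v(\bar T_v-T_{\mathrm a}).$$

The hypothesis of the next result therefore holds whenever every layer loses heat.

**Proposition III.3.** Suppose that every TES layer $v$ has an incoming edge $e$ with $\bar T_e\ne\bar T_v$. Then, for any position of the thermometer, $m\mapsto G(\cdot,m)$ is injective on $\mathbb M$, and every $m\in\mathbb M$ is regular.

*Proof.* We have

$$R(s,m)-R(s,m')=sR(s,m')J(m'-m)R(s,m),\qquad DR\,\xi=-sRJ(\xi)R .$$

If either claim fails, there are thus $m,m'\in\mathbb M$, possibly equal, and $\xi\neq0$ such that

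$$\mathbf 1_o^\top R(s,m')J(\xi)R(s,m)\,b=0\tag{7}$$

for all $s>0$ and all $b=-L(\tilde q)\bar T$ with $\tilde q\in\ker B\subset\mathcal Q$.

Let $\operatorname{dist}(j)$ be the number of steps of a shortest walk from $j$ to $o$. By (6), $s^{\operatorname{dist}(j)+1}R(s,m')_{oj}$ has a positive limit as $s\to\infty$. Also, $sR(s,m)b\to M(m)^{-1}b$. Among the layers $v$ with $J(\xi)_{vv}\ne0$, let $S$ consist of those with minimal $\operatorname{dist}(v)$. The leading term of (7) yields

$$\sum_{v\in S}\beta_v\sum_{\mathrm{head}(e)=v}\tilde q_e(\bar T_e-\bar T_v)=0\qquad\text{for all }\tilde q\in\ker B,$$

with coefficients $\beta_v\neq0$ that do not depend on $\tilde q$.

Put $\varphi_e=\beta_v(\bar T_e-\bar T_v)$ if $e$ ends in $v\in S$, and $\varphi_e=0$ otherwise. By hypothesis, $\varphi\neq0$. Since $\varphi\perp\ker B$, there is a vertex potential $\pi$ with $\varphi=B^\top\pi$. It is constant along every directed path none of whose edges ends in $S$.

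Let $o'=o$ if $o$ is a vertex, and $o'=\mathrm{tail}(o)$ otherwise. All vertices of $S$ have the same distance to $o'$. Hence a shortest path from $v\in S$ to $o'$ does not enter $S$ again, and $\pi_v=\pi_{o'}$ for all $v\in S$. A shortest path from the set $S$ to any other vertex does not enter $S$ again either. So $\pi$ is constant and $\varphi=0$, a contradiction. ∎

### Probing with heat pulses

Heat pulses need no hypothesis on the layers. Let $\bar n\ge n$ be a known bound. A *pulse test* applies $\bar u$ at the times $0,\dots,4\bar n-1$, except that a known nonzero heat flow is added at $p$ at time $2\bar n$. It records $T_o$ at the times $0,\dots,4\bar n$. The levels are constant during the test, and the initial temperatures are arbitrary.

**Lemma III.4.** Consider two DHGs, possibly different, with at most $\bar n$ cells and the same step size. If pulse tests with the same pulse give the same record, then the two functions $g(\cdot,m)$ coincide.

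*Proof.* Without the pulse, the difference of the readings is the output of an autonomous linear system of dimension at most $2\bar n+1$. One dimension accounts for the constant offset. This output vanishes at the times $0,\dots,2\bar n$, hence always. The rest of the record then shows that $g_1,\dots,g_{2\bar n}$ agree. Hence all $g_j$ agree, and (4) applies. ∎

The use of principal minors in the next proof follows Friedland [12]. We also use the multihomogeneous Bézout bound [14]: $r$ polynomials in $r$ variables, each of degree at most two in every single variable, have at most $2^r r!$ isolated common zeros in $\mathbb C^r$.

**Proposition III.5.** For a given DHG and any $m^0\in\mathbb M$, at most $2^r r!$ vectors $m\in\mathbb M$ satisfy $g(\cdot,m)=g(\cdot,m^0)$. The singular level vectors form a set of measure zero.

*Proof.* For $s>0$, define

$$\Pi_s(m)=\det\Big(\bar A+sM(m)-\frac{\mathbf 1_p\mathbf 1_o^\top}{g(s,m^0)}\Big).$$

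This polynomial has degree at most two in each $m_i$. On $\mathbb M$, it equals $\det(\bar A+sM(m))\,(1-g(s,m)/g(s,m^0))$. So the vectors in question lie in the common zero set $Z\subset\mathbb C^r$ of all $\Pi_s$.

Suppose that $Z$ is unbounded. Choose $m^l\in Z$ with $\|m^l\|\to\infty$ and $m^l/\|m^l\|\to\xi\ne0$. For $\sigma>0$, take $s=\sigma/\|m^l\|$ and pass to the limit. This gives

$$\det(A'+\sigma J(\xi))=0\quad\text{for all }\sigma>0,\qquad A'=\bar A-\frac{\mathbf 1_p\mathbf 1_o^\top}{(\bar A^{-1})_{op}}.$$

The matrix $A'$ is an irreducible Z-matrix that annihilates the positive vector $\bar A^{-1}\mathbf 1_p$. Hence $\tau(A')=0$, and its proper principal minors are positive. Let $S\neq\emptyset$ be the support of the diagonal of $J(\xi)$. The coefficient of $\sigma^{|S|}$ in the determinant is $\prod_{j\in S}J(\xi)_{jj}$ times the principal minor of $A'$ on the complement of $S$. It is nonzero, a contradiction. Thus $Z$ is a bounded complex algebraic set, and so it is finite.

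Next, choose $r$ elements of the linear span of the $\Pi_s$, one at a time. No positive-dimensional irreducible component of the zero set of the elements already chosen lies in $Z$. So the next element can be chosen not to vanish identically on any of these finitely many components. After $r$ choices, the common zero set is finite and contains $Z$. The Bézout bound gives $|Z|\le2^r r!$.

It follows that the rational map $(g_1,\dots,g_{2n})$ is finite-to-one on $\mathbb M$. By the constant rank theorem, its Jacobian has rank $r$ somewhere. Some $r\times r$ minor is therefore a nonzero rational function, and it vanishes at every singular level vector. ∎

Shifting the levels between tests removes the ambiguity, and also the need for a model. That a network function is rational of low degree in a single element is classical [15]. Here, positivity prevents cancellations and locates the poles.

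**Proposition III.6.**

(a) Let $m\in\mathbb M$ and $s>0$. The function $t\mapsto g(s,m+t\mathbf 1_i)$ is a quotient of polynomials of degree at most two. It has exactly two poles $t_\pm(s)$. They are real and satisfy

$$0<-t_-(s)-m_i<\frac{\bar A_{\mathrm h_i\mathrm h_i}}{s},\qquad 0<t_+(s)-(m_{\mathrm{tes},i}-m_i)<\frac{\bar A_{\mathrm c_i\mathrm c_i}}{s}.\tag{8}$$

(b) Fix distinct nonzero shifts $t_1,\dots,t_4$, which may be arbitrarily small. Consider two DHGs with $r$ TESs, at most $\bar n$ cells and the same step size. In each, perform the $4r+1$ pulse tests at its initial levels $m$ and at the levels $m+t_l\mathbf 1_i$, all assumed to lie in its box $\mathbb M$. If the same pulses give the same records, then the two DHGs have the same initial levels and the same capacities $m_{\mathrm{tes},i}$. Their graphs, parameters, flows, demands and thermometer positions may differ.

*Proof.* (a) Put $X(t)=\bar A+sM(m+t\mathbf 1_i)$, an irreducible Z-matrix for every real $t$. The function equals $(\operatorname{adj}X(t))_{op}/\det X(t)$. Only two entries of $X(t)$ depend on $t$, which gives the degree bound.

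For $-m_i\le t\le m_{\mathrm{tes},i}-m_i$, all masses are nonnegative, so $\tau(X(t))>0$. At $t=-m_i-\bar A_{\mathrm h_i\mathrm h_i}/s$, a diagonal entry vanishes, so $\tau(X(t))<0$. Hence $\tau(X(t_-))=0$ for some $t_-$ in the first range in (8). There, the determinant vanishes and the adjugate is positive, so $t_-$ is a pole. The cold layer gives $t_+$ in the same way. The degree bound excludes further poles.

(b) Fix $i$ and $s>0$. By Lemma III.4, the functions from (a) of the two DHGs agree at $0,t_1,\dots,t_4$. Clearing denominators gives a polynomial of degree at most four with five zeros. So the two functions coincide, and so do their poles. By (8),

$$m_i=-\lim_{s\to\infty}t_-(s),\qquad m_{\mathrm{tes},i}-m_i=\lim_{s\to\infty}t_+(s).\qquad∎$$

For noisy readings, we need a quantitative statement. It rests on the convexity of sums of log-convex terms, as in Kingman [16]. For small $a>0$, define on $\mathbb M$

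$$\Psi_a(m)=\frac1a\Big(g(1/\Delta t,\,m+a\mathbf 1_i)-g(1/\Delta t,\,m)\Big)_{i=1}^r .$$

**Lemma III.7.** There is $\lambda>0$ such that $\|\Psi_a(m)-\Psi_a(m')\|\ge\lambda\|m-m'\|$ for all $m,m'\in\mathbb M$ and all sufficiently small $a>0$.

*Proof.* Take $s=1/\Delta t$ and $j=p$ in (6). Each term is the exponential of a convex function of $m$, so it is convex. By strong connectivity, some walk from $p$ to $o$ visits all hot layers. Its term has a positive definite Hessian. The sum of the other terms is convex, and it is smooth because $g$ is. Hence the Hessian of $g(1/\Delta t,\cdot)$ is positive definite. By compactness, its eigenvalues on $\mathbb M$ are at least $2\lambda$ for some $\lambda>0$.

As $a\to0$, the Jacobian of $\Psi_a$ converges to this Hessian uniformly on $\mathbb M$. Integration along the segment from $m'$ to $m$ gives $(m-m')^\top(\Psi_a(m)-\Psi_a(m'))\ge\lambda\|m-m'\|^2$. ∎

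## IV. Output feedback controller

From now on, the DHG is known. The initial state lies in a compact set $\mathbb X_0\ni\bar x$ whose level vectors are interior to $\mathbb M$.

### Model predictive control with one thermometer

Consider the MPC of [1] with horizon $N$ and state constraints $\mathbb M\times\mathbb T$, where $\bar T$ is interior to the box $\mathbb T$. We call its terminal ingredients *stabilizing* if the terminal region is a neighborhood of $\bar x$ and every initially feasible nominal closed loop respects the constraints and satisfies $(x,u)\to(\bar x,\bar u)$. This is the property for which they are designed in [1], [5].

The output feedback first performs the tests of Proposition III.6 with small shifts and pulses, which reveals $m$. It then starts a copy of the model at $(m,\bar T)$, runs the MPC on this copy, and applies the same inputs to the DHG.

**Proposition IV.1.** Let $w=0$ and $\eta=0$, and let the terminal ingredients be stabilizing. For all sufficiently large $N$, this feedback keeps $m\in\mathbb M$ and $u\in\mathbb U$ and achieves $x(k)\to\bar x$ from every initial state in $\mathbb X_0$. After the MPC starts at time $k_0$, the temperature bounds are violated by at most $\|z(k_0)\|_\infty$.

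*Proof.* Start the copy at any $(m,\bar T)$ with $m\in\mathbb M$. The constant input $\tilde q=W(\bar m-m)/(N\Delta t)$, $\tilde P_{\mathrm{pr}}=0$ moves its levels along a segment to $\bar m$ in $N$ steps. By (3), its temperatures stay within $O(1/N)$ of $\bar T$. So the MPC is initially feasible for large $N$, and the copy converges.

The DHG and the copy have the same levels. Their temperature difference obeys $\chi^+=\Phi(m,q)\chi$. By Lemma II.2, $\|\chi\|_\infty$ does not increase, and $\chi\to0$ because $q\to\bar q$. ∎

Holding $\bar u$ before $k_0$ makes $z(k_0)$ as small as desired. There is no conflict with Proposition III.1, since the tests move the state even if it starts at $\bar x$.

### Optimal accuracy under noise

If the levels can drift, probing can never stop. Strong probing disturbs the grid, while weak probing is hidden by the noise.

**Problem IV.2.** For an output feedback $\mu$, let

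$$\rho(\mu)=\sup\ \limsup_{k\to\infty}\big(\|x(k)-\bar x\|+\|u(k)-\bar u\|\big).$$

The supremum runs over all closed-loop trajectories of (2) with $x(0)\in\mathbb X_0$, $\|w(k)\|\le\delta$ and $\|\eta(k)\|\le\varepsilon$. Set $\rho(\mu)=\infty$ if the levels can leave $\mathbb M$. Determine $\rho^*(\varepsilon,\delta)=\inf_\mu\rho(\mu)$.

Up to constant factors, $\rho(\mu)^2$ is the worst asymptotic value of the quadratic stage cost in [1].

**Proposition IV.3.** Let $\alpha=1/2$ if $\bar m$ is regular, and $\alpha=1/3$ if it is singular. There are $K_1,K_2,\varepsilon_0>0$ such that

$$K_1\varepsilon^\alpha\le\rho^*(\varepsilon,\delta)\le K_2\varepsilon^\alpha\qquad\text{for all }0<\delta\le\varepsilon\le\varepsilon_0 .$$

*Proof.* All implied constants depend only on the DHG, the set point, the step size, the thermometers, $\mathbb M$, $\mathbb U$ and $\mathbb X_0$.

*Step 1: a slow drift changes the output by $O(\rho^2)$.* Let $\rho>0$ be small, and suppose that $\rho(\mu)<\rho$. Consider the undisturbed closed loop started at $\bar x$. After shifting the time origin, it satisfies $\|x-\bar x\|+\|\tilde u\|\le\rho$ for all $k\ge0$.

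Choose a unit vector $\xi\in\mathbb R^r$, with $D\Theta(\bar m)\xi=0$ in the singular case. Put

$$t(k)=\min\{3\rho,\beta k\},\qquad\beta=\min\{\delta,\rho^2\}.$$

Let a second trajectory $(m',z')$ agree with the first up to time $0$. Afterwards it has the same inputs and the admissible disturbance $w_m(k)=(t(k+1)-t(k))\xi$, $w_T=0$. Then $m'=m+t\xi\in\mathbb M$. With $f=H\tilde u-A(q)z=O(\rho)$, the difference $\chi=z'-z$ obeys

$$\chi^+=\Phi(m',q)\chi+(\Lambda(m')-\Lambda(m))f,\qquad\chi(0)=0.\tag{9}$$

By (3), $\chi=O(\rho^2)$, uniformly in time.

*Step 2: in the singular case, $C\chi=O(\rho^3)$.* Put $\bar\Phi=\Phi(\bar m,\bar q)$ and $\Lambda_\xi=D\Lambda(\bar m)\xi$. Since $\Phi(m',q)=\bar\Phi+O(\rho)$ and $\Lambda(m')-\Lambda(m)=t\Lambda_\xi+O(\rho^2)$, equation (9) becomes

$$\chi^+=\bar\Phi\chi+t\Lambda_\xi f+O(\rho^3).$$

Define, with zero initial values,

$$z_0^+=\bar\Phi z_0+\Lambda(\bar m)H\tilde u,\qquad\zeta^+=\bar\Phi\zeta+\Lambda_\xi f_0,\qquad f_0=H\tilde u-\bar Az_0 .$$

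Both $z_0$ and $\zeta$ are $O(\rho)$. The sequence $\zeta$ is the derivative of the linear response $z_0$ with respect to the levels in direction $\xi$. Hence, by (5),

$$C\zeta(k)=\sum_{j=1}^k(D\Gamma_j(\bar m)\xi)\,\tilde u(k-j)=0 .$$

Next, $(z-z_0)^+=\bar\Phi(z-z_0)+O(\rho^2)$. So $z-z_0$ and $f-f_0$ are $O(\rho^2+\rho\gamma^k)$. Since $t(k)\le\min\{3\rho,\rho^2k\}$ and $k\gamma^k$ is bounded, we get $t(f-f_0)=O(\rho^3)$. Therefore $\psi=\chi-t\zeta$ satisfies

$$\psi^+=\bar\Phi\psi+t\Lambda_\xi(f-f_0)-(t^+-t)\zeta^++O(\rho^3)=\bar\Phi\psi+O(\rho^3).$$

As $\psi(0)=0$, it follows that $C\chi=C\psi=O(\rho^3)$.

*Step 3: the lower bound.* In both cases, $\|C\chi\|\le K\rho^{1/\alpha}$ with $K>0$ independent of $\mu$, $\rho$ and $\delta$. Take $\rho=(\varepsilon/K)^\alpha$. The admissible noise $\eta=-C\chi$ gives the second trajectory the same output as the first, so it is a closed-loop trajectory too. Eventually $\|m'-\bar m\|\ge2\rho$, which contradicts $\rho(\mu)<\rho$.

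*Step 4: a single experiment.* For the upper bound, put $\ell=\lceil\log\varepsilon/\log\gamma\rceil$, so that $\gamma^\ell\le\varepsilon$. For small $\varepsilon$, we have $\ell\ge2n$. An *experiment* with amplitude $a$ and unit direction $u_0\in\mathcal U$ applies $\bar u$ for $\ell$ steps, then $\bar u+au_0$ for one step, and then $\bar u$ for $\ell$ steps. Count time from the pulse.

Suppose that $z$ is bounded by a constant at the start, and that the levels remain in $\mathbb M$ within distance $b$ of some $m^*\in\mathbb M$. By (3), $z(0)=O(\varepsilon)$, and the disturbances contribute $O(\varepsilon)$ at all later times. Hence

$$z(j)=a\,\Phi(m(j-1),\bar q)\cdots\Phi(m(1),\bar q)\,\Lambda(m(0))Hu_0+O(\varepsilon).$$

Replacing the levels by $m^*$, one factor at a time, changes the product by $O(j\gamma^jb)=O(b)$. Thus

$$y(j)=a\,\Gamma_j(m^*)u_0+O(\varepsilon+ab),\qquad1\le j\le\ell.\tag{10}$$

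*Step 5: two kinds of rounds.* The controller works in rounds of $O(\ell)$ steps, so the drift per round is $O(\ell\varepsilon)$. Each round computes an estimate $\hat m\in\mathbb M$ of the levels $m^0$ at its start. It ends by applying $\tilde q=W(\bar m-\hat m)/(\ell\Delta t)$, $\tilde P_{\mathrm{pr}}=0$ for $\ell$ steps.

A *coarse round* uses $a=\varepsilon^{1/3}$. It performs an experiment with a heat pulse at $p$. Then, for each $i$, it raises level $i$ by $a$ in one step using $W$, repeats the experiment, and lowers the level again. Formula (10) applies with $m^*=m^0$ or $m^*=m^0+a\mathbf 1_i$, and with $b=O(\ell\varepsilon)$, so that $ab=O(\varepsilon)$. By (4), whose tail beyond $j=\ell$ is $O(\varepsilon)$,

$$\frac1a\sum_{j=1}^{\ell}2^{-j}y_o(j)=g(1/\Delta t,m^*)+O(\varepsilon/a).$$

This yields $\Psi_a(m^0)$ up to an error $O(\varepsilon/a^2)=O(a)$. Let $\hat m$ minimize the distance of $\Psi_a$ to this estimate over $\mathbb M$. Lemma III.7 gives $\hat m-m^0=O(a)$. So the round ends with $m=\bar m+O(\varepsilon^{1/3})$.

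A *fine round* is available if $\bar m$ is regular. Then there are $\lambda'>0$ and a closed ball $\mathbb B$ about $\bar m$, interior to $\mathbb M$, on which $\|\Theta(m)-\Theta(m')\|\ge\lambda'\|m-m'\|$. Let $m^0\in\mathbb B$. The round uses $a=\varepsilon^{1/2}$ and performs one experiment for each vector of an orthonormal basis of $\mathcal U$. Formula (10) applies with $m^*=m^0$ and $b=O(a)$, and it yields $\Theta(m^0)$ up to $O(a)$. The best fit $\hat m\in\mathbb B$ satisfies $\hat m-m^0=O(a)$. So the round ends with $m=\bar m+O(\varepsilon^{1/2})$.

*Step 6: the upper bound.* In the singular case, repeat coarse rounds. In the regular case, follow one coarse round by fine rounds, all of which start in $\mathbb B$ for small $\varepsilon$.

It remains to check the hypotheses of Step 4. All inputs are $\bar u+o(1)$ as $\varepsilon\to0$. So they lie in $\mathbb U$, and as long as $m\in\mathbb M$, (3) gives

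$$\|z(k)\|_*\le\gamma^k\|z(0)\|_*+o(1).\tag{11}$$

Fix a compact convex subset of the interior of $\mathbb M$ that contains the initial levels and a ball about $\bar m$. If $m^0$ lies in it, the levels stay within $o(1)$ of the segment $[m^0,\bar m]$ during the round, and they end in the ball. By induction, the levels never leave $\mathbb M$, and the same constants serve in every round.

From the third round on, $m-\bar m$ and $\tilde u$ are $O(\varepsilon^\alpha)$. By (3), $\limsup_k\|z(k)\|=O(\varepsilon^\alpha)$. ∎

By (11), for small $\varepsilon$ this controller also respects any temperature constraint set whose interior contains the closed $\|\cdot\|_*$-ball of radius $\|z(0)\|_*$ about $\bar T$.

By Propositions III.3 and III.5, a single thermometer achieves the order $\varepsilon^{1/2}$ at all interior levels if every layer loses heat, and at almost all levels otherwise. In these cases, measuring every temperature in the grid does not improve the order.

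## V. Case Study

We apply the results analytically to three grids, each under Assumption II.1.

*The exemplary DHG of [1].* This grid has seven vertices, nine edges, two TESs and positive loss coefficients. Place one thermometer in any of its 16 cells. One pulse test leaves at most eight pairs of levels, and nine tests determine both levels and both capacities. If the four layers are warmer than the surroundings, the optimal accuracy has the order $\varepsilon^{1/2}$.

*A chain of identical tanks.* Let $\mathcal G$ be the directed cycle

$$\mathrm h_1\to\dots\to\mathrm h_r\to\mathrm c_r\to\dots\to\mathrm c_1\to\mathrm h_1$$

with steady flow $q_0$. The edge $d=(\mathrm h_r,\mathrm c_r)$ is a consumer. The edge $p=(\mathrm c_1,\mathrm h_1)$ is the producer and carries the only thermometer. All tanks have the capacity $m_{\mathrm{tes}}$, all layers have the loss coefficient $\kappa_0$, and $\mathbb M$ is a cube centered at half charge. With $\lambda_j=q_0+\kappa_j+sM(m)_{jj}$, elimination along the cycle gives

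$$\frac1{g(s,m)}=\lambda_p-q_0\prod_{j\ne p}\frac{q_0}{\lambda_j}.$$

The levels enter only through

$$\prod_{i=1}^r(q_0+\kappa_0+sm_i)\big(q_0+\kappa_0+s(m_{\mathrm{tes}}-m_i)\big).$$

This product is invariant under permutations of the tanks, as for the cycles in [11], and under each reflection $m_i\mapsto m_{\mathrm{tes}}-m_i$. If the $m_i$ are distinct and below $m_{\mathrm{tes}}/2$, we obtain $2^r r!$ different level vectors. A pulse test started at $\bar T$ gives the same record for all of them. So Proposition III.5 is sharp for every $r$.

*Two insulated tanks.* In this chain, take $r=2$, let only $p$ and $d$ have heat losses, and let $\bar T_d<\bar T_p$. Every other cell then has the steady temperature of its predecessor. So the range of $H$ is spanned by $\mathbf 1_p$ and $\mathbf 1_d$. Regularity is thus decided by the two functions

$$R_{pp}=g,\qquad R_{pd}=g\prod_{j\in\{d,\,\mathrm c_2,\,(\mathrm c_2,\mathrm c_1),\,\mathrm c_1\}}\frac{q_0}{\lambda_j}.$$

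Both are symmetric in $m_1$ and $m_2$. Hence their derivatives in direction $(1,-1)$ vanish when $m_1=m_2$.

Conversely, suppose that both derivatives vanish in a direction $\xi$. Then so does the derivative of $\lambda_{\mathrm c_1}\lambda_{\mathrm c_2}$. Comparing powers of $s$ gives $\xi_1+\xi_2=0$ and $\xi_1m_2+\xi_2m_1=0$. For $m_1\ne m_2$, this forces $\xi=0$.

The optimal accuracy therefore has the order $\varepsilon^{1/3}$ if the two tanks have the same level set point, and $\varepsilon^{1/2}$ otherwise. Both cases of Proposition IV.3 occur.

## VI. Conclusion

The storage levels of a DHG cannot be seen in its temperatures at rest. Under Assumption II.1, small probing inputs make all of them visible to one thermometer at any position. With exact readings and known level shifts, this needs no thermal model of the grid. For a known grid, the best accuracy under sensor noise $\varepsilon$ and disturbances $0<\delta\le\varepsilon$ has the order $\varepsilon^{1/2}$ at regular set points and $\varepsilon^{1/3}$ at singular ones.

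Our constants depend on the grid and may be large if the thermometer is far from a tank. Placing sensors so as to minimize them remains open, as does the best accuracy under noise when the grid is unknown.
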